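# Topology-Only Generalization Analysis for Deep Graph Neural Networks of Unlimited Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norm-based generalization bounds for graph neural networks (GNNs) multiply a product of spectral norms by a measure of model size, such as the width or the stable ranks. We show that in node classification the graph can replace the measure of size entirely. Our bounds hold for nonlinear networks of unlimited width, with arbitrary features and any number of classes, and they improve with depth. From the spatial viewpoint, we locate the depth at which spectrally normalized mean-aggregation networks stop overfitting on every undirected graph. Up to factors that depend only on the accuracy, it is the mixing time of the random walk started from the training set. From the spectral viewpoint, we bound the squared Rademacher complexity at depth $d$ with $m$ labels by a constant times the average of $\min\{1,\operatorname{Tr}(L^{2s})/m\}$ over $0\le s\le d$, where $L$ is the propagation matrix. This is the exact order on tori of every dimension. The spectral bound extends to residual and GraphSAGE layers. It fails for signed propagation matrices and for layers normalized in the maximum norm.

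## I. Introduction

Graph convolution is widely believed to regularize. Each layer pulls neighboring representations together, so a deep network should find it hard to fit noise. Norm-based generalization theory does not show this effect. Its bounds are inherited from fully connected networks, and the graph enters mainly as a Lipschitz factor. They grow with depth, and under spectral norm constraints alone they diverge with the width.

For fully connected networks the divergence is real, since spectral norms alone do not control the sample complexity [7]. We prove that on a graph they do, once the depth exceeds a time determined by the topology and the number of labels.

### A. Related Works

The spectrally normalized PAC-Bayesian bound of [3] was carried over to graph classification in [4] and refined in [5]. Our starting point is the work of Yi [1], which asks for bounds that expose the graph from both a spatial and a spectral viewpoint. The bounds stated there combine a graph factor with a sum of stable ranks. The recent width-free bound of Shamir [6] for fully connected networks also depends on stable ranks.

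For node classification, spectral bounds for linear graph smoothers are classical [8]. Bounds for nonlinear GNNs use algorithmic stability [9], row-sum norms of the weights [10], or the parameter dimension [11]. See [12] for a Fourier-domain analysis and [18] for a recent survey. Benefits of repeated propagation have been proved when no nonlinearity lies between the propagation steps [13], [14]. Park et al. [17] bound the error through Wasserstein distances between learned representations and study how these vary with depth. Their bound is evaluated after training. As they point out, it does not predict whether an architecture will reach a favorable geometry.

Oono and Suzuki [15] proved that GNN representations collapse exponentially fast under a spectral gap. Cai and Wang [16] recast this in terms of the Dirichlet energy, and we use their observation that node-wise contractions do not increase that energy. Smoothing by a heat kernel and truncating to Lipschitz functions come from the theory of random matchings [19], [20]. We also use the hyperplane rounding of [21].

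### B. Motivation and Contributions

**Motivation.** The spatial factor in [1] has the form $\|L^d\mathbf 1\|^2/n$. It equals one on every regular graph, so it does not distinguish an expander from a cycle. In graph classification with unrestricted features this cannot be avoided. If all nodes carry the same feature, mean aggregation does nothing and the GNN is an ordinary network. We therefore turn to node classification, where the graph links training examples to test examples.

Here smoothness of the output is not enough. On a regular graph, a function that fits $m$ labels and vanishes elsewhere has Dirichlet energy at most $m/n$. We must show that no network, however it is adapted to the sample, can concentrate its variation at the labeled nodes.

**Contributions.**

- **A spatial characterization on every graph.** Below the mixing time from the training set, some normalized network overfits. Sufficiently far above it, none does (Theorem 1).
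- **A spectral bound with no model size.** It contains no width, stable rank, feature dimension or number of classes (Theorems 2 and 4). To our knowledge, it is the first bound of this kind that improves with depth for nonlinear GNNs without a spectral gap.
- **Sharpness.** The spectral bound has the exact order on all tori (Theorem 3). Nonnegative propagation and Euclidean normalization are both needed (Proposition 1).

Section II fixes the setting, Section III states the results, Section IV proves the theorems, and Section V concludes. The Appendix contains standard tools and the counterexamples.

**Notation.** $\|\cdot\|$ is the Euclidean norm. A matrix $F$ with $n$ rows is viewed as a function on the nodes, with values $F(v)$. The $y$-th coordinate of a vector $z$ is $z[y]$, and $e_y$ is the corresponding basis vector. The $\sigma_i$ are independent uniform signs. We write $a_+=\max\{a,0\}$.

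## II. Preliminaries

Consider an undirected graph on $V=\{1,\dots,n\}$ with adjacency matrix $A_G$ and degrees $D_v$. The training pairs $(v_i,y_i)$, $i\le m$, are drawn independently from a distribution $\mathcal D$ on $V\times\{1,\dots,K\}$. Its node marginal $\mu$ has full support. Nothing is assumed about the labels.

Given features with $\|X(v)\|\le B$, a network with $d\ge1$ propagation steps computes
$$H_0=\psi_0(X),\qquad H_l=\psi_l(LH_{l-1})\quad(1\le l\le d),\qquad f=H_d. \tag{1}$$
Each update $\psi_l$ acts row by row. It is a Lipschitz map between Euclidean spaces of any finite dimensions, with $\psi_l(0)=0$. Put $\Lambda(f)=\prod_l\operatorname{Lip}(\psi_l)$.

A graph convolutional network (GCN) has $\psi_0$ equal to the identity and $\psi_l(z)=\phi(zW_l)$ with a 1-Lipschitz activation $\phi$. The readout is absorbed into $\psi_d$. Then $\Lambda(f)$ is at most the product of the spectral norms.

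We assume the following throughout.

- **(A1)** $L$ has nonnegative entries, $\mu_uL_{uv}=\mu_vL_{vu}$, and $L\varphi=\varphi$ for a positive vector $\varphi$, scaled so that $\sum_v\mu_v\varphi_v^2=1$.
- **(A2)** Either $\varphi=\mathbf 1$, or the updates are positively homogeneous.

**Vanilla GCN** [2]. Take $L=\tilde D^{-1/2}(I+A_G)\tilde D^{-1/2}$ with $\tilde D=\operatorname{diag}(1+D_v)$ and ReLU activations. Here $\mu$ is uniform and $\varphi_v\propto\sqrt{1+D_v}$.

**Random walk GCN.** Take $L=\tilde D^{-1}(I+A_G)$ and $\mu_v\propto1+D_v$. Here $\varphi=\mathbf 1$, so all Lipschitz updates are allowed. We refer to any case with $\varphi=\mathbf 1$ as *mean aggregation*.

### A. Margin Bounds

**Margin loss.** Let $\mathcal L_\gamma(f)$ be the probability under $\mathcal D$ that $f(v)[y]\le\gamma+\max_{j\ne y}f(v)[j]$. Let $\hat{\mathcal L}_\gamma(f)$ be its empirical version.

**Normalized networks.** Let $\mathcal H_d$ consist of all outputs $H_d$ obtained from any $H_0$ with $\max_v\|H_0(v)\|\le1$ and any 1-Lipschitz updates satisfying (A2). Define
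$$\mathfrak R_d=\sup\ \mathbb E\sup_{f\in\mathcal H_d}\frac1m\sum_{i=1}^m\sigma_i f(v_i)[y_i],$$
where the outer supremum is over all $K$ and all $\mathcal D$ with marginal $\mu$. Since $H_0$ is free, learned node embeddings are included.

Fix $B,\Lambda,\gamma,\delta>0$. By Lemma 4 in the Appendix, with probability at least $1-\delta$, every network with $\Lambda(f)\le\Lambda$ satisfies
$$\mathcal L_0(f)\le\hat{\mathcal L}_\gamma(f)+\frac{2\sqrt2B\Lambda}{\gamma}\,\mathfrak R_d+\sqrt{\frac{\ln(1/\delta)}{2m}}. \tag{2}$$

### B. Two Measures of Topology

**Spatial.** Under mean aggregation, $L$ is a transition matrix with stationary law $\mu$. Define
$$\tau_t=\mathbb E\Big\|\frac1m\sum_{i=1}^mL^t_{v_i,:}-\mu\Big\|_1,\qquad t_{\rm mix}(\epsilon)=\min\{t:\tau_t\le\epsilon\}.$$
This is the mixing time of a walk started from a uniformly chosen training node. It can be far smaller than the usual mixing time, and it can be finite on a disconnected graph.

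**Spectral.** Order the eigenvalues of $L$ as $1=|\lambda_1|\ge\dots\ge|\lambda_n|$, and put $\lambda_{n+1}=0$. Define
$$Z_s=\operatorname{Tr}(L^{2s}),\qquad \Theta(T)=\Big(\frac1{T+1}\sum_{s=0}^T\min\Big\{1,\frac{Z_s}m\Big\}\Big)^{1/2}.$$
Both sequences are nonincreasing.

## III. Topology-Only Generalization Bounds

**Theorem 1.** *Under mean aggregation, for every graph and all $d,m\ge1$,*
$$\frac{\tau_d}2\le\mathfrak R_d\le\min_{t\ge0}\Big\{4\sqrt{t/d}+30\,\tau_t\Big\}+\frac{15}{\sqrt m}.$$
*Moreover, for two classes with fair coin labels,*
$$\mathbb E\sup_{f\in\mathcal H_d}\big(\mathcal L_0(f)-\hat{\mathcal L}_\gamma(f)\big)\ge\frac{\tau_d}4-\gamma .$$

*Proof.* See Section IV-A.

**Remark 1.** For $m\ge(45/\epsilon)^2$, Theorem 1 gives
$$d<t_{\rm mix}(2\epsilon)\ \Rightarrow\ \mathfrak R_d>\epsilon,\qquad d\ge144\,\epsilon^{-2}\,t_{\rm mix}(\epsilon/90)\ \Rightarrow\ \mathfrak R_d\le\epsilon .$$
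By symmetrization and Kantorovich duality, $2\mathfrak R_d$ also bounds the expected supremum, over all networks, of the Wasserstein distance between training and population embeddings. Distances of the kind measured in [17] are thus controlled before training.

**Remark 2.** Networks at these depths can still fit the data. Suppose the labels are a function $y(v)$, and one stationary step of the walk changes the label with probability $\eta$. Take $H_0(v)=e_{y(v)}$ and identity updates. The margin at $v$ is at least $1-2q_v$, where $q_v$ is the probability of a different label after $d$ steps. Since $\mathbb E q_v\le d\eta$, this network has $\mathcal L_{1/2}\le4d\eta$.

Hence any minimizer of $\hat{\mathcal L}_{1/2}$ over $\mathcal H_d$ has expected test error
$$O\big(d\eta+\sqrt{t/d}+\tau_t+m^{-1/2}\big)\quad\text{for every }t.$$
Learning succeeds throughout the window $t_{\rm mix}\ll d\ll1/\eta$, at any width.

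**Theorem 2.** *Under (A1) and (A2), for all $d,m\ge1$,*
$$\mathfrak R_d\le19\,\Theta(d).$$
*Consequently, with probability at least $1-\delta$, every network with $\Lambda(f)\le\Lambda$ satisfies*
$$\mathcal L_0(f)\le\hat{\mathcal L}_\gamma(f)+\frac{54B\Lambda}{\gamma}\sqrt{\frac1{d+1}\sum_{s=0}^d\min\Big\{1,\frac{\operatorname{Tr}(L^{2s})}m\Big\}}+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$
*If $Z_{\lfloor d/2\rfloor}\le m$, then $\Theta(d)$ may be replaced by $\Theta(T)$ for any integer $T\ge0$ such that*
$$T\big(1-\lambda_k^2+|\lambda_{k+1}|^d\big)\le1\quad\text{for some }k\le n. \tag{3}$$

*Proof.* See Section IV-B.

**Remark 3.** We give two examples with $m\le n$.

*All connected graphs.* For the lazy simple random walk on a connected unweighted graph, $Z_s\le1+Cns^{-1/3}$ with a universal constant $C$ [24]. Thus
$$\mathfrak R_d=O\big(m^{-1/2}+\sqrt{n/m}\;d^{-1/6}\big).$$
When a fixed fraction of the nodes is labeled, a depth independent of the graph suffices.

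*Clustered graphs.* Suppose $1-\lambda_k^2\le\eta$, $|\lambda_{k+1}|\le\frac12$ and $m\ge2k$. Then $Z_s\le k+n4^{-s}$. For $d\ge\log_2\max\{4n/m,1/\eta\}$, taking $T=\lfloor1/(2\eta)\rfloor$ gives
$$\mathfrak R_d=O\big(\sqrt{k/m}+\sqrt{\eta\ln(en/m)}\big).$$
The number of clusters takes the place of the number of parameters.

**Theorem 3.** *Let the graph be the torus $\mathbb Z_N^r$, with $L=(I+A_G)/(2r+1)$ and uniform $\mu$. Suppose $m\le n$ and $t_0:=(n/m)^{2/r}\le d\le N^2/36$. Up to constants depending only on $r$,*
$$\mathfrak R_d\asymp\Theta(d)\asymp\vartheta:=\begin{cases}(t_0/d)^{1/4},&r=1,\\ \sqrt{(t_0/d)\ln(ed/t_0)},&r=2,\\ \sqrt{t_0/d},&r\ge3.\end{cases}$$

*Proof.* See Section IV-C.

**Remark 4.** By Cauchy–Schwarz, the linear class $\{L^dx:\|x\|_\infty\le1\}$ has complexity at most $\sqrt{Z_d/m}$. On the torus this is $O((t_0/d)^{r/4})$. For $r\ge3$, nonlinearity therefore changes the exponent, and the average in Theorem 2 cannot be replaced by its last term. Likewise $t_{\rm mix}(\epsilon)=O(t_0\epsilon^{-4/r})$ for large $m$. Since $r$ is arbitrary, the exponent in the factor $\epsilon^{-2}$ of Remark 1 is optimal.

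**Theorem 4.** *Fix $\alpha\in[0,1)$. In the definition of $\mathcal H_d$, use layers $H_l=\psi_l(H_{l-1},LH_{l-1})$, where $\psi_l(0,0)=0$ and*
$$\|\psi_l(a,b)-\psi_l(a',b')\|\le\alpha\|a-a'\|+(1-\alpha)\|b-b'\|. \tag{4}$$
*Under (A1) and (A2), this class has complexity at most $29\,\Theta_\alpha(d)$, where $\Theta_\alpha$ is computed from $\alpha I+(1-\alpha)L$ in place of $L$.*

*Proof.* See Section IV-D.

**Remark 5.** With weights of spectral norm at most one, this covers residual layers $\alpha H+(1-\alpha)\phi(LHW)$ and GraphSAGE layers $\phi(\alpha HW+(1-\alpha)LHW')$. The latter include the high-pass filter $(I-L)/2$.

**Proposition 1.** *Let $\mu$ be uniform and $2\le m\le n$.*

*(a) There is a symmetric signed matrix with $L\mathbf 1=\mathbf 1$, spectral norm one, and $Z_s=O(\ln n)$ for $s\ge1$, such that $\mathfrak R_d\ge1/(2e)$ at every depth.*

*(b) There are $c>0$ and arbitrarily large 18-regular graphs, with $L=A_G/18$, on which $\mathfrak R_d=O(m^{-1/2})$ for $d\ge\log_2(2n)$. If features and Lipschitz constants are instead measured in $\ell_\infty$, the complexity on these graphs is at least $1/(8e)$ for all $d\le n^c$.*

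*Proof.* See Section VI-B.

## IV. Proofs

We first pass to a random walk. Put $P_{uv}=L_{uv}\varphi_v/\varphi_u$ and $\nu_v=\mu_v\varphi_v^2$. Then $P$ is a transition matrix, reversible with respect to $\nu$, with the same eigenvalues as $L$. By (A2), the functions $F_l(v)=H_l(v)/\varphi_v$ satisfy
$$F_l=\psi_l(PF_{l-1}).$$

For a vector-valued function $F$, let $\|F\|_\nu^2=\sum_v\nu_v\|F(v)\|^2$, and define
$$\mathcal E(F)=\|F\|_\nu^2-\|PF\|_\nu^2=\frac12\sum_{u,v}\nu_uP^2_{uv}\|F(u)-F(v)\|^2,$$
$$\|F\|_T^2=\|F\|_\nu^2+T\mathcal E(F).$$
The spectral decomposition shows that $P$ increases neither $\|\cdot\|_\nu$ nor $\mathcal E$. The pairwise formula shows the same for any 1-Lipschitz map fixing the origin. For a network in $\mathcal H_d$ we have $\|F_0\|_\nu\le1$.

**Lemma 1.** *For all $l$ and $k$, we have $\|F_l\|_l\le1$ and $\mathcal E(F_l)\le1-\lambda_k^2+\lambda_{k+1}^{2l}$.*

*Proof.* The first claim follows by the usual telescoping argument for nonexpansive iterations:
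$$\|F_l\|_l^2\le\|PF_{l-1}\|_\nu^2+l\,\mathcal E(F_{l-1})=\|F_{l-1}\|_{l-1}^2 .$$
For the second, expand $F=F_{l-1}$ in an orthonormal eigenbasis, with coefficients $c_j$. Then
$$\mathcal E(PF)-\lambda_{k+1}^2\mathcal E(F)=\sum_j(1-\lambda_j^2)(\lambda_j^2-\lambda_{k+1}^2)\|c_j\|^2\le(1-\lambda_k^2)(1-\lambda_{k+1}^2).$$
Use $\mathcal E(F_l)\le\mathcal E(PF)$ and iterate from $\mathcal E(F_0)\le1$. ∎

Next we remove the nonlinearities from the last $t$ layers. Say that a real function $f(v,y)$ on the support of $\mathcal D$ is *$t$-dominated by $F$* if there is a 1-Lipschitz map $\Psi$ with $\Psi(0)=0$ such that
$$|f(v,y)-\Psi(z)[y]|\le\sum_uP^t_{vu}\|F(u)-z\|\quad\text{for all }(v,y)\text{ and }z. \tag{5}$$

**Lemma 2.** *For $t\le d$, the function $F_d(v)[y]$ is $t$-dominated by $F_{d-t}$.*

*Proof.* For every vector $z$,
$$\|F_l(v)-\psi_l(z)\|\le\sum_uP_{vu}\|F_{l-1}(u)-z\|.$$
Iterate $t$ times and take $\Psi=\psi_d\circ\dots\circ\psi_{d-t+1}$. ∎

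Define the local oscillation and its sample average by
$$\omega_F(v)=\sum_{u,u'}P^t_{vu}P^t_{vu'}\|F(u)-F(u')\|,\qquad\Omega(F)=\frac1m\sum_i\varphi_{v_i}\omega_F(v_i).$$
Put $z=F(u')$ in (5) and average over $u'\sim P^t_{v,:}$. This gives
$$\frac1m\sum_i\sigma_i\varphi_{v_i}f(v_i,y_i)\le\frac1m\sum_i\sigma_i\varphi_{v_i}\big(P^t\Psi(F)\big)(v_i)[y_i]+\Omega(F). \tag{6}$$
For a fixed $F$, Cauchy–Schwarz and $1-x^t\le t(1-x)$ on $[0,1]$ give
$$\mathbb E\,\Omega(F)\le\Big(\sum_v\nu_v\omega_F(v)^2\Big)^{1/2}\le\sqrt{2\big(\|F\|_\nu^2-\|P^tF\|_\nu^2\big)}\le\sqrt{2t\,\mathcal E(F)}. \tag{7}$$
It remains to make (7) uniform over all $F$, in all dimensions.

### A. Spatial Analysis and Proof of Theorem 1

Here $\varphi=\mathbf 1$, $P=L$, and $\|F_l(v)\|\le1$ everywhere. Put
$$\theta_t=\mathbb E\Big\|\frac1m\sum_i\sigma_iP^t_{v_i,:}\Big\|_1=\mathbb E\sup_{x\in\{\pm1\}^V}\frac1m\sum_i\sigma_i(P^tx)(v_i).$$
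Symmetrization and its converse, stated as (S1) in the Appendix, give
$$\tau_t/2\le\theta_t\le2\tau_t+m^{-1/2}. \tag{8}$$
Since $\mathfrak R_d\le1$, we may assume $t\le d/2$. We apply (6) with $F=F_{d-t}$.

*1) Linear term.* As $\|\Psi(F(u))\|\le1$, its expected supremum is at most
$$\mathbb E\sum_u\Big\|\frac1m\sum_i\sigma_iP^t_{v_iu}e_{y_i}\Big\|\le\mathbb E\sum_u\frac1m\Big(\sum_i(P^t_{v_iu})^2\Big)^{1/2}\le\sqrt3\,\theta_t .$$
The last step is Khintchine's inequality.

*2) Oscillation term.* For $\|a\|,\|b\|\le1$, let $\angle(a,b)$ be the angle between $(a,1)$ and $(b,1)$. Then
$$\angle(a,b)\le\|a-b\|\le2\angle(a,b).$$
The left inequality holds because radial projection shortens a segment that avoids the open unit ball. For the right one, the two vectors span a parallelogram of area at least $\|a-b\|$ and at most $2\sin\angle(a,b)$.

Let $g$ be a standard Gaussian vector, and put $x_g(u)=\operatorname{sign}\langle g,(F(u),1)\rangle$. Two nodes receive different signs with probability $\angle/\pi$. Therefore
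$$\beta_F(v):=\sum_{u,u'}P^t_{vu}P^t_{vu'}\angle(F(u),F(u'))=\frac\pi2\,\mathbb E_g\big[1-(P^tx_g)(v)^2\big].$$
Since $\beta_F\le\omega_F\le2\beta_F$,
$$\Omega(F)\le2\sum_v\mu_v\omega_F(v)+\pi\sup_{x\in\{\pm1\}^V}\Big[\sum_v\mu_v(P^tx)(v)^2-\frac1m\sum_i(P^tx)(v_i)^2\Big].$$
By (7) and Lemma 1, the first term is at most $2\sqrt{2t/(d-t)}\le4\sqrt{t/d}$. The supremum does not involve the network. The square is 2-Lipschitz on $[-1,1]$, so symmetrization and contraction bound its expectation by $4\theta_t$. Hence
$$\mathfrak R_d\le4\sqrt{t/d}+(4\pi+\sqrt3)\,\theta_t,$$
and (8) gives the upper bound.

*3) Lower bounds.* Each $P^dx$ with $x\in\{\pm1\}^V$ belongs to $\mathcal H_d$. Thus $\mathfrak R_d\ge\theta_d\ge\tau_d/2$.

For fair coin labels, encode $y_i=1,2$ as $\sigma_i=+1,-1$. Choose $x$ attaining the supremum in the definition of $\theta_d$. For $b\in[-1,1]$, let
$$H_0(u)=\tfrac12\big((x_u-b)_+,\,(b-x_u)_+\big),$$
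and use ReLU layers with identity weights. The margin of example $i$ is $\sigma_i((P^dx)(v_i)-b)/2$. For uniformly random $b$, this margin is at most $\gamma$ with probability at most $\frac12-\frac12\sigma_i(P^dx)(v_i)+\gamma$.

The best $b$ therefore gives $\mathbb E\hat{\mathcal L}_\gamma\le\frac12-\frac12\theta_d+\gamma$. Every predictor has $\mathcal L_0\ge\frac12$, and (8) completes the proof. ∎

### B. Spectral Analysis and Proof of Theorem 2

The next lemma holds for any reversible pair $(P,\nu)$, any $\mu$ of full support with $\varphi=\sqrt{\nu/\mu}$, and any finite label set.

**Lemma 3.** *Let $t\ge0$ and $T\ge1$ be integers with $Z_t\le m$. Let $\mathcal F$ consist of all functions that are $t$-dominated by some $F$ with $\|F\|_T\le R$. Then*
$$\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_i\sigma_i\varphi_{v_i}f(v_i,y_i)\le8.1\,R\sqrt{\frac1T\Big(t+\sum_{s=t}^{t+T}\frac{Z_s}m\Big)}.$$

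*Proof.* By scaling, assume $R=1$. Put
$$\kappa=\sum_j\frac{\lambda_j^{2t}}{1+T(1-\lambda_j^2)}.$$
For $x\in[0,1]$ we have
$$\big(1+T(1-x)\big)\sum_{s=0}^Tx^s=\sum_{s=0}^Tx^s+T(1-x^{T+1})\ge T+1.$$
Hence $\kappa\le\frac1T\sum_{s=t}^{t+T}Z_s$.

*1) Linear term.* Let either $u_i=v_i$ for all $i$, or $u_i\sim P^t_{v_i,:}$ for all $i$. Let $a_i$ be unit vectors independent of the signs. We claim that
$$\mathbb E\sup_{\|G\|_T\le1}\frac1m\sum_i\sigma_i\varphi_{v_i}\langle(P^tG)(u_i),a_i\rangle\le\sqrt{\kappa/m}. \tag{9}$$
Expand $G$ in eigenfunctions $\chi_j$ that are orthonormal for $\nu$. By Cauchy–Schwarz, the squared supremum is at most
$$\sum_j\frac{\lambda_j^{2t}}{1+T(1-\lambda_j^2)}\Big\|\frac1m\sum_i\sigma_i\varphi_{v_i}\chi_j(u_i)a_i\Big\|^2 .$$
Stationarity of $\nu$ gives $\mathbb E[\varphi_{v_i}^2\chi_j(u_i)^2]=1$. Each squared norm thus has mean $1/m$, which proves (9). Since $\|\Psi(F)\|_T\le1$, this bounds the first term on the right of (6).

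*2) Reduction to one channel.* Let $\Omega^*$ be the supremum of $\Omega(h)$ over scalar functions with $\|h\|_T\le1$. For a standard Gaussian vector $g$, we have $\|a\|=\sqrt{\pi/2}\,\mathbb E|\langle g,a\rangle|$ and $\mathbb E\|\langle g,F\rangle\|_T^2=\|F\|_T^2$. So, for every sample,
$$\Omega(F)=\sqrt{\pi/2}\;\mathbb E_g\,\Omega(\langle g,F\rangle)\le\sqrt{\pi/2}\;\Omega^*.$$
Write a scalar $h$ with $\|h\|_T\le1$ as $h'+h''$, where $h'=P^{2t}h$. Since $\Omega$ is a seminorm, the two parts can be treated separately.

*3) High frequencies.* We have $\|h''\|_\nu^2\le t\,\mathcal E(h)\le t/T$. Also $\omega_{h''}\le2P^t|h''|$. Therefore
$$\Omega(h'')\le2\langle\rho,|h''|\rangle_\nu\le2\|\rho\|_\nu\sqrt{t/T},\qquad\rho(u):=\frac1m\sum_i\varphi_{v_i}\frac{P^t_{v_iu}}{\nu_u}.$$
The function $\rho$ does not depend on $h$. By reversibility, its mean is $P^t(1/\varphi)$, which has norm at most $\|1/\varphi\|_\nu=1$. Each of the $m$ independent terms being averaged has mean squared norm
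$$\sum_{v,u}\nu_v\frac{(P^t_{vu})^2}{\nu_u}=\sum_{v,u}P^t_{vu}P^t_{uv}=Z_t .$$
Thus $\mathbb E\|\rho\|_\nu^2\le1+Z_t/m\le2$, and $\mathbb E\sup_h\Omega(h'')\le2\sqrt{2t/T}$.

*4) Low frequencies.* Given $v_i$, draw $u_i,u_i'$ independently from $P^t_{v_i,:}$. By Jensen's inequality,
$$\mathbb E\sup_h\Omega(h')\le\mathbb E\sup_h\frac1m\sum_i\varphi_{v_i}|h'(u_i)-h'(u_i')| .$$
For fixed $h$, the average on the right has mean at most $\sqrt{2t/T}$ by (7). Symmetrization and contraction bound the expected supremum of its deviation by
$$2\,\mathbb E\sup_h\frac1m\sum_i\sigma_i\varphi_{v_i}\big(h'(u_i)-h'(u_i')\big)\le4\sqrt{\kappa/m}.$$
The last step applies (9) twice, with $G=\pm P^th$.

Substituting these estimates in (6), the total is at most
$$\sqrt{\frac\kappa m}+\sqrt{\frac\pi2}\Big(3\sqrt{\frac{2t}T}+4\sqrt{\frac\kappa m}\Big)\le8.1\sqrt{\frac tT+\frac\kappa m}.$$
This proves the lemma. ∎

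*5) Generalization bounds.* We now prove Theorem 2. Suppose first that $Z_{\lfloor d/2\rfloor}>m$, so that $\Theta(d)^2\ge\frac12$. By induction, $\|H_d(v)\|\le(L^d\mathbf 1)_v$. Since $L$ is a contraction on $\ell_2(\mu)$, we get $\mathfrak R_d\le\sum_v\mu_v(L^d\mathbf 1)_v\le1$, which suffices.

Otherwise, let $t\le d/2$ be the first index with $Z_t\le m$. For every $T$,
$$t+\sum_{s=t}^{t+T}\frac{Z_s}m=(t+T+1)\,\Theta(t+T)^2 .$$
By Lemmas 1 and 2, we may apply Lemma 3 with $F=F_{d-t}$, $T=d-t$ and $R=1$. As $(d+1)/T\le3$, this gives $\mathfrak R_d\le8.1\sqrt3\,\Theta(d)$.

Finally, let $T$ satisfy (3). Since $\Theta$ is nonincreasing, we may assume $T\ge d$. The second part of Lemma 1 gives $\|F_{d-t}\|_T^2\le2$. Also $(t+T+1)/T\le5/2$. Hence $\mathfrak R_d\le8.1\sqrt5\,\Theta(T)\le19\,\Theta(T)$. The margin bound follows from (2). ∎

### C. Tori and Proof of Theorem 3

Constants in this subsection depend only on $r$. By Theorem 2, it suffices to show $\Theta(d)\lesssim\vartheta\lesssim\mathfrak R_d$.

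*1) Spectrum.* Index the characters by integer vectors $\xi\in(-N/2,N/2]^r$. The eigenvalues are
$$\lambda_\xi=1-\frac4{2r+1}\sum_{j=1}^r\sin^2(\pi\xi_j/N).$$
For $s\ge1$ they satisfy
$$|\lambda_\xi|\le e^{-c\|\xi\|^2/N^2},\qquad\lambda_\xi^s\ge\tfrac12\ \text{ if }\|\xi\|\le N/(6\sqrt s). \tag{10}$$
Thus $Z_s/m\lesssim(t_0/s)^{r/2}$ for $1\le s\le N^2$. Summing over $s$ gives $\Theta(d)\lesssim\vartheta$.

*2) Realizable functions.* For a scalar function $h$, put
$$\Gamma h=(h,\sqrt d\,\partial_1h,\dots,\sqrt d\,\partial_rh),$$
where $\partial_j$ is the forward difference. We claim that $\|\Gamma h(v)\|\le1$ for all $v$ implies $ch\in\mathcal H_d$ for a constant $c>0$.

Let $q=\lfloor N/(6\sqrt d)\rfloor\ge1$. Identifying $\mathbb C$ with $\mathbb R^2$, take
$$H_0(v)=(rq)^{-1/2}\big(e^{2\pi\mathrm ikv_j/N}\big)_{1\le j\le r,\ 1\le k\le q}.$$
By (10), $L^d$ multiplies each coordinate by at least $\frac12$. For $0\le x\le\frac12$,
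$$\frac1q\sum_{k=1}^q\sin^2(\pi kx)\gtrsim\min\{1,qx\}^2 .$$
For $qx<1$, this follows from $\sin(\pi kx)\ge2kx$ on the terms with $kx\le\frac12$. For $qx\ge1$, it follows from $|\sum_k\cos(2\pi kx)|\le1/(2x)$. Consequently,
$$\|L^dH_0(u)-L^dH_0(v)\|\gtrsim\min\{1,\operatorname{dist}(u,v)/\sqrt d\},\qquad\|L^dH_0(v)\|\ge\tfrac12 .$$
So for a small constant $c$, the assignment $L^dH_0(v)\mapsto ch(v)$, $0\mapsto0$ is 1-Lipschitz. Extend it by (S3) to obtain $\psi_d$, and let the other updates be identities. This proves the claim.

*3) A function correlated with the signs.* Put $t=\lceil t_0\rceil$ and $\zeta=\frac nm\sum_i\sigma_i\mathbf 1_{\{v_i\}}$. Let $h$ solve $\Gamma^*\Gamma h=L^t\zeta$. For every scalar function $g$,
$$\frac1m\sum_i\sigma_i(L^tg)(v_i)=\langle\Gamma h,\Gamma g\rangle_\mu . \tag{11}$$
The operator $\Gamma^*\Gamma$ has Fourier multiplier $w_\xi\asymp1+d\|\xi\|^2/N^2$. Thus $\Gamma h(v)=\frac1m\sum_i\sigma_iJ(v-v_i)$, where the Fourier coefficients of $J$ have norms $|\lambda_\xi|^tw_\xi^{-1/2}$.

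Let $M=N/\sqrt t$, so that $M^r\asymp m$ and $M\ge N/\sqrt d\ge6$. Comparison with an integral gives
$$\sum_{\|\xi\|\le M/6}w_\xi^{-1}\asymp\sum_\xi e^{-c\|\xi\|^2/M^2}w_\xi^{-1}\asymp m\vartheta^2 .$$
By Parseval's identity and (10),
$$a^2:=\mathbb E\|\Gamma h(v)\|^2=\frac1m\sum_\xi\frac{\lambda_\xi^{2t}}{w_\xi}\asymp\vartheta^2.$$
By Cauchy–Schwarz,
$$\max_v\|J(v)\|^2\le\Big(\sum_\xi|\lambda_\xi|^t\Big)\Big(\sum_\xi\frac{|\lambda_\xi|^t}{w_\xi}\Big)\lesssim m^2a^2 .$$
Expanding the fourth moment of the independent sum then yields
$$\mathbb E\|\Gamma h(v)\|^4\le3a^4+\frac{a^2}{m^2}\max_v\|J(v)\|^2\lesssim a^4. \tag{12}$$

*4) Lipschitz truncation.* We follow the method of [20]. Let $\mathcal M$ be the maximal function of $\|\Gamma h\|$, and put $U=\{\mathcal M\le Aa\}$ for a large constant $A$. On $U$, the function $h$ is bounded by $Aa$. By (S4), it is also $O(Aa/\sqrt d)$-Lipschitz there.

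Extend $h|_U$ and clip it to $[-Aa,Aa]$. This gives a function $g$ with $g=h$ on $U$ and $\|\Gamma g\|\lesssim Aa$ everywhere. If $U$ is empty, take $g=0$.

Let $U'=\{\Gamma g\ne\Gamma h\}$. Then $\mu(U')\le(r+1)\mu(V\setminus U)$, so (S4) and (12) give $\mathbb E\mu(U')\lesssim A^{-4}$. By Hölder's inequality and (12),
$$\mathbb E\langle\Gamma h,\Gamma g\rangle_\mu\ge a^2-\mathbb E\int_{U'}\|\Gamma h\|\big(\|\Gamma h\|+CAa\big)\,d\mu\ge a^2(1-C'A^{-2}).$$
Fix $A$ so that the right side is at least $a^2/2$. Since $\Gamma$ commutes with the averaging operator $L$, step 2 shows that a constant multiple of $L^tg/a$ belongs to $\mathcal H_d$. By (11), $\mathfrak R_d\gtrsim a\asymp\vartheta$. ∎

### D. Self-Connections and Proof of Theorem 4

*1) Energy.* Now $F_l=\psi_l(F_{l-1},PF_{l-1})$. Squaring (4) and using convexity gives
$$\|F_l\|_\nu^2\le\|F_{l-1}\|_\nu^2-(1-\alpha)\mathcal E(F_{l-1}),\qquad\mathcal E(F_l)\le\mathcal E(F_{l-1}).$$
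Hence $\|F_l\|_\nu^2+(1-\alpha)\,l\,\mathcal E(F_l)\le1$.

*2) Double cover.* Let $Q$ be the chain on $V\times\{0,1\}$ that stays put with probability $\alpha$. Otherwise it moves by $P$ and flips the second coordinate, which we call the parity. It is reversible for the product of $\nu$ and the uniform law. Its return probabilities are at most those of its projection to $V$, so
$$\operatorname{Tr}(Q^{2s})\le2\operatorname{Tr}\big((\alpha I+(1-\alpha)L)^{2s}\big). \tag{13}$$
Give each training example an independent uniform parity $p_i$ and the label $(p_i,y_i)$.

*3) Domination.* For $z=(z_0,z_1)$, put $\hat\psi_l(z)=(\psi_l(z_0,z_1),\psi_l(z_1,z_0))$. By (4), this map is 1-Lipschitz, and
$$\|F_l(v)-\hat\psi_l(z)_p\|\le\sum_{u,p'}Q_{(v,p),(u,p')}\|F_{l-1}(u)-z_{p'}\| .$$
Let $F=F_{d-t}$, and define
$$G(u,0)=(F(u),PF(u)),\qquad G(u,1)=(PF(u),F(u)).$$
Then $\|F(u)-z_{p'}\|\le\|G(u,p')-z\|$. Iterating shows that $((v,p),(p,y))\mapsto F_d(v)[y]$ is $t$-dominated by $G$ for the chain $Q$.

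*4) Generalization bound.* The squared norm of $G$ is at most $2\|F\|_\nu^2$. Since $I-Q^2\preceq2(I-Q)$, its energy is at most
$$(1-\alpha)\sum_{v,u}\nu_vP_{vu}\|G(v,0)-G(u,1)\|^2=2(1-\alpha)\mathcal E(F).$$
Thus $\|G\|_{d-t}^2\le2$.

Repeat step 5 of Section IV-B for $Q$, with $R=\sqrt2$. The trivial case now uses $\|H_d(v)\|\le((\alpha I+(1-\alpha)L)^d\mathbf 1)_v$. By (13), the complexity is at most $8.1\sqrt3\cdot2\,\Theta_\alpha(d)\le29\,\Theta_\alpha(d)$. ∎

## V. Conclusion

In node classification, spectral normalization and graph convolution together give uniform convergence at unlimited width. Under mean aggregation, the required depth is set on every undirected graph by mixing from the training set. The spectrum gives a rate, and that rate is exact on tori.

The results have limits. The scale factor $B\Lambda/\gamma$ remains, and the constants are too large for numerical certificates on shallow models. The lower bounds are for the full class, using free node embeddings in Theorem 1 and a general Lipschitz readout in Theorem 3. Narrower architectures may have smaller complexity. Directed graphs and learned attention are not covered.

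## VI. Appendix

### A. Useful Lemmas

We use four standard facts.

**(S1) Symmetrization.** For an i.i.d. sample and a bounded class of functions, the expected supremum of the difference between empirical and true means, in either direction, is at most twice the Rademacher complexity [26]. Conversely, independent centered vectors $Y_i$ satisfy $\mathbb E\|\sum_i\sigma_iY_i\|\le2\mathbb E\|\sum_iY_i\|$ in any norm.

**(S2) Contraction.** Composing a real-valued class with a $c$-Lipschitz function multiplies its Rademacher complexity by at most $c$ [26].

**(S3) McShane extension.** A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.

**(S4) Maximal functions.** On $\mathbb Z_N^r$, let $\mathcal Mg(v)$ be the largest average of $|g|$ over cubes centered at $v$. Then $\|\mathcal Mg\|_4\le C_r\|g\|_4$. With $g=\|(\partial_1h,\dots,\partial_rh)\|$, we also have
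$$|h(u)-h(v)|\le C_r\operatorname{dist}(u,v)\big(\mathcal Mg(u)+\mathcal Mg(v)\big).$$
These follow from volume doubling and the $L^1$ Poincaré inequality on cubes [27].

**Lemma 4.** *Inequality (2) holds. Moreover, the expected supremum of $\mathcal L_0(f)-\hat{\mathcal L}_\gamma(f)$ over the same networks is at most $2\sqrt2B\Lambda\mathfrak R_d/\gamma$.*

*Proof.* We may assume that all Lipschitz constants are positive. Put $c_l=B\prod_{j\le l}\operatorname{Lip}(\psi_j)$. Replace $H_l$ by $H_l/c_l$ and $\psi_l(z)$ by $\psi_l(c_{l-1}z)/c_l$. Since $c_d\le B\Lambda$, this shows that $f/(B\Lambda)\in\mathcal H_d$.

Define $\Xi:\mathbb R^K\to\mathbb R^K$ by
$$\Xi(z)[y]=\big(z[y]-\max_{j\ne y}z[j]\big)_+ .$$
On the closed convex region where coordinate $y$ is largest, only coordinate $y$ of $\Xi$ can be nonzero, and it is $\sqrt2$-Lipschitz. These regions cover $\mathbb R^K$, so $\Xi$ is $\sqrt2$-Lipschitz. It is also positively homogeneous. Absorbing it into the last update gives $\Xi(f)/(\sqrt2B\Lambda)\in\mathcal H_d$.

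The loss $(1-\Xi(f(v))[y]/\gamma)_+$ takes values in $[0,1]$. It lies between the indicators that define $\mathcal L_0$ and $\mathcal L_\gamma$. By (S2), its Rademacher complexity is at most $\sqrt2B\Lambda\mathfrak R_d/\gamma$. Apply (S1) and then the bounded differences inequality. ∎

### B. Proof of Proposition 1

A class containing $c\mathbf 1_U$ for every $U\subseteq V$ has complexity at least $\frac c2(1-1/n)^{m-1}\ge c/(2e)$. To see this, take $U$ to be the set of nodes sampled exactly once and with sign $+1$.

*(a)* Choose $n$ unit vectors in dimension $O(\ln n)$ with pairwise distances at least one, and use them as the rows of $H_0$. Let $L$ be the orthogonal projection onto the span of $\mathbf 1$ and the columns of $H_0$. Then $Z_s=O(\ln n)$ for $s\ge1$, and $L^dH_0=H_0$. By (S3), every $\mathbf 1_U$ is obtained from a 1-Lipschitz last update that fixes the origin.

*(b)* By [25], there are arbitrarily large 18-regular graphs with girth $\Omega(\ln n)$ and $|\lambda_2|\le2\sqrt{17}/18<\frac12$. Theorem 2 with $k=1$ and $T=2^d$ gives the Euclidean claim.

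For $\ell_\infty$ we use iterated transport distances, as in [22]. The mechanism is that step-by-step couplings can be much slower than mixing [23]. Let $\Delta_0(u,v)=\mathbf 1\{u\ne v\}$. Let $\Delta_l(u,v)$ be the Wasserstein distance between $L_{u,:}$ and $L_{v,:}$ for the cost $\Delta_{l-1}$.

Choose $\ell=\Omega(\ln n)$ so that the girth is at least $2\ell+2$, and put $w(u,v)=2^{-\min\{\operatorname{dist}(u,v),\ell\}}$. Consider any coupling of one step from $u$ and one step from $v$.

- If $0<\operatorname{dist}(u,v)<\ell$, both walkers step away from the geodesic with probability at least $8/9$. In that case $w$ at least halves. Otherwise it grows by at most a factor of four. So its mean does not increase.
- If $\operatorname{dist}(u,v)\ge\ell$, the new value is at most $2^{2-\ell}$.
- If $u=v$, the value cannot increase.

By induction, $1-\Delta_l\le w+l\,2^{2-\ell}$. Thus $\Delta_d(u,v)\ge\frac14$ for all $u\ne v$ whenever $d\le2^{\ell-4}$.

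For each pair $(u,v)$, Kantorovich duality gives a function $h:V\to[0,1]$ that is 1-Lipschitz for $\Delta_l$ and satisfies $Lh(u)-Lh(v)=\Delta_{l+1}(u,v)$. For $l<d$, let the columns of $H_l$ be these functions together with $\mathbf 1$. Then
$$\|LH_{l-1}(u)-LH_{l-1}(v)\|_\infty\ge\Delta_l(u,v)\ge\|H_l(u)-H_l(v)\|_\infty,$$
and $\|LH_{l-1}(v)\|_\infty=1$. The same inequalities hold at $l=d$ with $H_d=\frac14\mathbf 1_U$, for any $U$. Applying (S3) to each coordinate gives updates that are 1-Lipschitz in $\ell_\infty$ and fix the origin. ∎
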